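# DEPTH-THREE CIRCUITS HAVE DIMENSION COMPLEXITY $2^{\Omega(n^{1-\delta})}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\delta>0$. We exhibit a class of polynomial-size depth-three circuits on $n$ variables that requires $2^{\Omega(n^{1-\delta})}$ features, if each circuit is to be the sign of a linear combination of one fixed set of real features. One of these circuits has threshold degree $\Omega(n^{1-\delta})$. The bottom fan-in and the exponent of the size are constants that depend on $\delta$. Earlier bounds of this strength needed depth growing with $1/\delta$, and in depth two $2^{\tilde O(n^{1/3})}$ features suffice.

For quasipolynomial size we obtain stronger bounds. Depth-three circuits with polylogarithmic bottom fan-in have dimension complexity at least $2^{n/2-o(n)}$. DNF formulas of polylogarithmic width have approximate rank $2^{n-o(n)}$, essentially the maximum for any concept class. All three results follow from one theorem on how low-degree functions respond to planted solutions of the $k$-sum problem.

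**Keywords.** Dimension complexity, sign-rank, approximate rank, threshold degree, $k$-sum

**Subject classification.** 68Q17, 68Q32.

## 1. Introduction

Many learning algorithms fix a set of real-valued features before seeing any data, and then search for a good linear combination. If every concept is the sign of such a combination, linear programming learns the class under any distribution. If every concept is pointwise close to such a combination, regression learns the class agnostically (Kalai *et al.* 2008). The least number of features is called the *dimension complexity* of the class in the first case, and its *approximate rank* in the second.

Klivans & Sherstov (2010) proved exponential lower bounds on the approximate rank of disjunctions, decision lists, and majorities. They asked for strong lower bounds on the dimension complexity of natural classes, and singled out DNF formulas and $\mathrm{AC}^0$. Two parts of this picture are now known. Polynomial-size DNF formulas have dimension complexity $2^{\tilde\Theta(n^{1/3})}$ (Klivans & Servedio 2004; Razborov & Sherstov 2010). Circuits whose depth is large in terms of $\delta$ have dimension complexity $2^{\Omega(n^{1-\delta})}$ (Sherstov & Wu 2019).

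For depth three, we know of no earlier lower bound whose exponent is polynomially larger than $\sqrt n$. The known bounds thus left room for features that learn depth-three circuits in time $2^{\tilde O(\sqrt n)}$. We show that there are no such features.

We use the following notation. Boolean functions take values $\pm1$, with $-1$ meaning true. We write $\operatorname{dc}(\mathcal C)$ and $\operatorname{rank}_\epsilon(\mathcal C)$ for the dimension complexity and the $\epsilon$-approximate rank of a class $\mathcal C$. Let $\mathcal D_{n,w}$ be the class of DNF formulas of width at most $w$ on $n$ variables. Let $\mathcal T_{n,w}$ be the class of conjunctions of at most $n$ such formulas. Members of $\mathcal T_{n,w}$ are depth-three circuits of size $n^{O(w)}$.

**Our results.** Our main theorem concerns polynomial size.

**THEOREM 1.1** (Depth three, polynomial size). *For every constant $\delta\in(0,1)$ there is a constant $w=O(\delta^{-6})$ such that*
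$$\operatorname{dc}(\mathcal T_{n,w})\ge 2^{\Omega(n^{1-\delta})}.$$
*Moreover, some function in $\mathcal T_{n,w}$ has threshold degree $\Omega(n^{1-\delta})$.*

The depth is optimal, by the upper bound for DNF formulas. The dependence of $w$ on $1/\delta$ is optimal up to a polynomial (see Section 6). Since $\operatorname{rank}_\epsilon\ge\operatorname{dc}$, the bound also holds for the approximate rank at every error $\epsilon<1$.

With polylogarithmic bottom fan-in, and hence quasipolynomial size, the exponent becomes linear. It then matches Forster's (2002) bound for the class of all parities, up to lower-order terms.

**THEOREM 1.2** (Depth three, quasipolynomial size). *For $w=\lfloor\log^{13}n\rfloor$,*
$$\operatorname{dc}(\mathcal T_{n,w})\ge 2^{n/2-O(n/\log n)}.$$
*Moreover, some function in $\mathcal T_{n,w}$ has threshold degree $\Omega(n)$.*

For pointwise approximation, depth two is already essentially as hard as possible.

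**THEOREM 1.3** (DNF formulas, quasipolynomial size). *For $w=\lfloor\log^{8}n\rfloor$ and $0\le\epsilon\le1-n^{-1/2}$,*
$$\operatorname{rank}_\epsilon(\mathcal D_{n,w})\ge 2^{n-O(n/\log n)}.$$
*Moreover, some function in $\mathcal D_{n,w}$ has $\epsilon$-approximate degree at least $n/2-o(n)$.*

No class needs more than $2^n$ features. Klivans and Sherstov showed that majorities nearly attain this limit when the error is a small multiple of $1/\sqrt n$. Theorem 1.3 comes within a factor $2^{o(n)}$ of it with narrow DNF formulas and with error close to $1$.

We do not obtain a linear exponent for polynomial size. We also do not settle the companion question of Klivans and Sherstov on the statistical query dimension of these classes.

**Additional applications.** For a finite abelian group $G$, let $\mathrm{SUM}_k\colon G^N\to\{-1,1\}$ be true when some $k$ entries, at distinct positions, add up to zero. For constant $k$ and large $G$, its quantum query complexity is $\Theta(N^{k/(k+1)})$ (Ambainis 2007; Belovs & Špalek 2013). The best earlier lower bound on its approximate degree that we know of is $\Omega(N^{2/3})$, inherited from element distinctness (Aaronson & Shi 2004). We show that the exponent tends to $1$.

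**THEOREM 1.4** ($k$-sum). *Let $k=2^r\le N$ and $|G|\ge4N^k$. Then*
$$\deg_{1/3}(\mathrm{SUM}_k)\ge c_1N^{1-\frac12(3/4)^r}$$
*for an absolute constant $c_1>0$. In particular, the approximate degree is $\Omega(N)$ if also $k\ge(\log N)^{2.41}$.*

We also obtain a function with polylogarithmic nondeterministic communication complexity whose quantum communication complexity is $n/2-o(n)$, even with entanglement (Corollary 5.5).

**Our techniques.** We start from a low-degree function of a list of group elements and extend it formally to lists of any length. We then measure how its expectation changes when we plant a block of $2^h$ entries with a prescribed sum.

Each half of a planted block is uniformly random on its own. The effect of planting the block is therefore a *second* difference with respect to blocks of half the size. Combined with a weighted Markov-type inequality, this makes the effect decay doubly exponentially in $h$.

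A sign-representing polynomial comes with no bound on its values, so these estimates need a reference point. We use a configuration of blocks that maximizes the absolute expectation, discounted exponentially at a separate rate for each block size. The estimates force this configuration to be short enough to fit in an actual input. Planting a solution for every target then turns the circuit from false to true, but barely moves the polynomial. Duality and spectral arguments convert this into lower bounds for arbitrary features.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. Expectations are under the uniform distribution unless another is specified.

**2.1. Dimension complexity and approximate rank.** Let $M$ be a matrix with $\pm1$ entries. Then $\operatorname{dc}(M)$ is the least rank of a real matrix $A$ with $A_{ij}M_{ij}>0$ for all $i,j$. Likewise, $\operatorname{rank}_\epsilon(M)$ is the least rank of a real matrix $A$ with $|A_{ij}-M_{ij}|\le\epsilon$ for all $i,j$. For a class $\mathcal C$, both quantities refer to the matrix $[f(x)]_{f\in\mathcal C,\,x}$. Neither increases on passing to a submatrix.

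**2.2. Functions of group elements.** Let $G$ be a finite abelian group and $d\ge0$ a real number. A function $p\colon G^N\to\mathbb R$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. For $G=\mathbb F_2$ this is the usual degree of a real polynomial.

For a Boolean function $F$, the *approximate degree* $\deg_\epsilon(F)$ is the least degree of a $p$ with $\|F-p\|_\infty\le\epsilon$. The *threshold degree* is the least degree of a $p$ with $Fp>0$ everywhere. We call $\psi$ *$d$-orthogonal* if $\mathbf E[\psi p]=0$ for every $p$ of degree at most $d$.

A symmetric $p$ of degree at most $d$ has a decomposition (Hoeffding 1948)
$$p(x)=\sum_{I\subseteq[N],\ |I|\le d}\varphi_{|I|}(x_I),\tag{2.1}$$
where each $\varphi_\ell$ is symmetric and averages to zero over any one of its arguments.

When $G=\mathbb F_2^b$, the characters of $G^N$ are $\chi_a(x)=(-1)^{\sum_i\langle a_i,x_i\rangle}$ for $a\in G^N$. We put $\hat p(a)=\mathbf E[p\chi_a]$ and let $|a|$ count the nonzero $a_i$. The functions of degree at most $d$ are spanned by the $\chi_a$ with $|a|\le d$.

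**2.3. Matrix analysis.** We write $\|W\|$ for the spectral norm and $\|A\|_\Sigma$ for the trace norm, so that $\langle A,W\rangle\le\|A\|_\Sigma\|W\|$. Let $\|M\|_{\Sigma,\epsilon}$ be the least trace norm of a matrix that is entrywise within $\epsilon$ of $M$. For $\phi\colon\{0,1\}^n\to\mathbb R$, the matrix $[\phi(z\oplus z')]_{z,z'}$ has spectral norm $2^n\max_a|\hat\phi(a)|$. We use two known results.

**THEOREM 2.2** (Forster 2002; Forster *et al.* 2001). *If every entry of $W\in\mathbb R^{X\times Y}$ has absolute value at least $1$, then $\operatorname{dc}(\operatorname{sgn}W)\ge\sqrt{|X||Y|}\,/\,\|W\|$.*

**LEMMA 2.3** (Klivans & Sherstov 2010, Lemma 3.6). *A sign matrix $M$ of order $L$ satisfies $\operatorname{rank}_\epsilon(M)\ge\big(\|M\|_{\Sigma,\epsilon}/((1+\epsilon)L)\big)^2$.*

**2.4. Univariate polynomials.** Suppose that a real polynomial $q$ has degree at most $d$ and $|q|\le1$ on $[0,1]$. The extremal property of Chebyshev polynomials gives
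$$|q(t)|\le(4t)^d\qquad(t\ge1).\tag{2.4}$$

The next lemma is our substitute for Markov's inequality. It assumes no bound on the degree.

**LEMMA 2.5.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\alpha,\beta>0$, and let $q(t)=\sum_sq_st^s$ be a polynomial with*
$$\ln|q(t)|\le\min\{\alpha t,\ \beta t^{1/3}\}\qquad(t\ge0).$$
*Then $|q_s|\le(C_0\,\alpha^{1/2}\beta^{3/2}/s^2)^s$ for every $s\ge1$.*

The proof is a short application of the maximum principle and appears in Appendix A.

## 3. Planted sums: definition and properties

From now on, $r\ge0$ is an integer and
$$k=2^r,\qquad \kappa=(3/4)^r.$$
In this section we fix a finite abelian group $G$, an integer $m\ge1$, and a function $p\colon G^N\times G^m\to\mathbb R$ of degree at most $d$, where $d>0$. We assume that $p(x,y)$ is symmetric in the coordinates of $x$. We call $x$ the *list* and $y_1,\dots,y_m$ the *targets*, and we set $y_0=0$.

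**3.1. Configurations.** Apply (2.1) for each fixed $y$, and define
$$P(x,y)=\sum_{|I|\le d}\varphi_{|I|}(x_I;y)$$
for a list $x$ of *any* finite length. Here $I$ ranges over sets of positions in $x$, and $\varphi_\ell=0$ for $\ell>N$. On lists of length $N$ we have $P=p$. Appending an independent uniformly random entry does not change the expectation of $P$, since every new term averages to zero.

An *item* is a triple $(h,u,j)$, consisting of a *height* $h\in\{0,\dots,r\}$, an element $u\in G$, and an *owner* $j\in\{0,\dots,m\}$. Given $y$, to *expand* the item is to draw $2^h$ elements of $G$ uniformly, subject to their sum being $u+y_j$.

A *configuration* $\Gamma$ is a finite multiset of items. Its *length* $|\Gamma|$ is the sum of $2^h$ over its items. We write $+$ for the union of multisets. Define
$$Q(\Gamma)=\mathbf E\,P(x,y),$$
where $y$ is uniform and $x$ is the concatenation of independent expansions of the items of $\Gamma$. If $|\Gamma|\le N$, let $D_\Gamma$ be the distribution of $(x,y)$ after $x$ is padded to length $N$ with independent uniform entries. Then
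$$Q(\Gamma)=\mathbf E_{D_\Gamma}\,p\qquad(|\Gamma|\le N).\tag{3.1}$$

For an item $e$, let $\Delta_e$ be the difference operator $\Delta_eQ(\Gamma)=Q(\Gamma+e)-Q(\Gamma)$. These operators commute, and
$$Q(\Gamma+e_1+\dots+e_T)=\sum_{S\subseteq[T]}\Big(\prod_{i\in S}\Delta_{e_i}\Big)Q(\Gamma).\tag{3.2}$$

**LEMMA 3.3.**

*(i) $Q$ is a polynomial of degree at most $d$ in the multiplicities of the items.*

*(ii) Let $e_1,\dots,e_s$ have height $h\ge1$. Then $\Delta_{e_1}\cdots\Delta_{e_s}Q$ is an average of $2s$-fold differences of $Q$ with respect to items of height $h-1$.*

PROOF. (i) Group the terms of $P$ according to the set $S$ of items whose expansions meet $I$. Only sets with $|S|\le d$ occur, and the expected contribution of $S$ depends only on the triples in it. The number of sets $S$ with prescribed triples is a product of binomial coefficients in the multiplicities, of total degree $|S|$.

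(ii) Let $e=(h,u,j)$. For uniform $v\in G$, put $e'=(h-1,v,0)$ and $e''=(h-1,u-v,j)$. Together, the expansions of $e'$ and $e''$ are distributed as an expansion of $e$. Either expansion alone consists of uniform entries, independent of $y$ and of all other items. Hence for every $\Gamma$,
$$\mathbf E_v\,Q(\Gamma+e'+e'')=Q(\Gamma+e),\qquad \mathbf E_v\,Q(\Gamma+e')=\mathbf E_v\,Q(\Gamma+e'')=Q(\Gamma).$$
Thus $\Delta_eQ=\mathbf E_v\,\Delta_{e'}\Delta_{e''}Q$. Since the operators commute, we can make this replacement for each $e_i$ in turn. □

**3.2. Estimating the differences.** Fix rates $\lambda_0,\dots,\lambda_r\in(0,1]$. Let $\operatorname{cost}(\Gamma)$ be the sum of $\lambda_h$ over the items of $\Gamma$, where $h$ is the height of the item. Put
$$\mu=\max_\Gamma\ |Q(\Gamma)|\exp(-\operatorname{cost}\Gamma).\tag{3.4}$$
The maximum is over all configurations, however long. It is attained because there are finitely many possible items and $Q$ is a polynomial. Let $C=24C_0$.

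**LEMMA 3.5.** *Define $A_0=C\lambda_0d$, and $A_h=C\sqrt{\lambda_h}\,A_{h-1}$ for $1\le h\le r$. For every configuration $\Gamma$, every $s\ge0$, and all items $e_1,\dots,e_s$ of height $h$,*
$$|\Delta_{e_1}\cdots\Delta_{e_s}Q(\Gamma)|\le\frac{A_h^s}{s!}\;\mu\exp(\operatorname{cost}\Gamma).$$

PROOF. The claim is trivial if $\mu=0$ or $s=0$. We use induction on $h$. Fix $\Gamma$, and for items of height $h$ write
$$B_s(e_1,\dots,e_s)=\frac{\Delta_{e_1}\cdots\Delta_{e_s}Q(\Gamma)}{\mu\exp(\operatorname{cost}\Gamma)}.$$
For a distribution $\omega$ on these items, let $B_s(\omega)$ be the mean of $B_s$ on $s$ independent samples from $\omega$.

Let $\Gamma_t$ consist of a Poisson number of independent samples from $\omega$, with mean $t$. By (3.2),
$$q(t):=\frac{\mathbf E\,Q(\Gamma+\Gamma_t)}{\mu\exp(\operatorname{cost}\Gamma)}=\sum_{s\ge0}\frac{B_s(\omega)}{s!}\,t^s.$$
By Lemma 3.3(i), $q$ is a polynomial of degree at most $d$. By (3.4), for $t\ge0$,
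$$|q(t)|\le\mathbf E\exp(\operatorname{cost}\Gamma_t)=\exp\big(t(\exp(\lambda_h)-1)\big)\le\exp(2\lambda_ht).$$
This is the first hypothesis of Lemma 2.5, with $\alpha=2\lambda_h$. We verify the second in two cases.

*Case $h=0$.* Let $t_0=d/\lambda_0$. For $t\le t_0$ we have $\ln|q(t)|\le2d\,t/t_0$. For $t\ge t_0$, (2.4) gives $\ln|q(t)|\le2d+d\ln(4t/t_0)$. Since $\ln z\le3(z^{1/3}-1)$, both bounds are at most $4d(t/t_0)^{1/3}$. So we may take $\beta=4d^{2/3}\lambda_0^{1/3}$, and then $\alpha^{1/2}\beta^{3/2}\le12\lambda_0d$.

*Case $h\ge1$.* Lemma 3.3(ii) and the induction hypothesis give $|B_s|\le A_{h-1}^{2s}/(2s)!$. Therefore
$$|q(t)|\le\sum_{s\ge0}\frac{(A_{h-1}^2t)^s}{(s!)^3}\le\exp\big(3(A_{h-1}^2t)^{1/3}\big).$$
So we may take $\beta=3A_{h-1}^{2/3}$, and then $\alpha^{1/2}\beta^{3/2}\le12\sqrt{\lambda_h}\,A_{h-1}$.

In both cases $C_0\alpha^{1/2}\beta^{3/2}\le A_h/2$. Lemma 2.5 now yields, for every $\omega$ and every $s\ge1$,
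$$\frac{|B_s(\omega)|}{s!}\le\Big(\frac{A_h}{2s^2}\Big)^s.$$

It remains to polarize. For nonempty $J\subseteq[s]$, let $\omega_J$ be the distribution of $e_i$ for uniform $i\in J$. Since $B_s$ is symmetric, inclusion-exclusion gives
$$s!\,B_s(e_1,\dots,e_s)=\sum_{J\ne\varnothing}(-1)^{s-|J|}\,|J|^s\,B_s(\omega_J).$$
Hence $|B_s(e_1,\dots,e_s)|\le2^ss^s\big(A_h/(2s^2)\big)^s=(A_h/s)^s\le A_h^s/s!$. □

**3.3. The extremal configuration.** We now choose the rates so that the maximum in (3.4) is attained at a short configuration.

**THEOREM 3.6.** *There is an absolute constant $c_0\in(0,1/64]$ with the following property. Let $L>0$ and $\theta\in(0,1]$ satisfy*
$$\eta:=mL\theta^{2/\kappa}\le1,$$
*and let $p$ have degree at most $c_0\theta L$. Then there is a configuration $\Gamma^*$ such that:*

*(i) $|\Gamma^*|\le2L$ and $|Q(\Gamma^*)|\ge|Q(\varnothing)|$;*

*(ii) if $V$ consists of $m$ items of height $r$ and $\Gamma\in\{\varnothing,\Gamma^*\}$, then*
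$$|Q(\Gamma+V)-Q(\Gamma)|\le\frac\eta2\,|Q(\Gamma^*)|.$$

PROOF. If $Q$ is identically zero, take $\Gamma^*=\varnothing$. Otherwise, set
$$c_0=\frac1{64C^3},\qquad d=c_0\theta L,\qquad\lambda_h=\frac{\theta^{(4/3)^h}}{16C^2}.$$
These values satisfy $Cd=L\lambda_0/4$ and $4C\lambda_{h-1}^2=\lambda_h^{3/2}$. By induction, the numbers in Lemma 3.5 are
$$A_h=\frac{L\lambda_h^2}{4^{h+1}}.$$
Let $\Gamma^*$ attain the maximum in (3.4). Then
$$|Q(\Gamma^*)|=\mu\exp(\operatorname{cost}\Gamma^*)\ge\mu\ge|Q(\varnothing)|.$$

Suppose that $\Gamma^*$ has $T$ items of height $h$, and let $\Gamma'$ be the result of deleting them. By (3.2) and Lemma 3.5,
$$|Q(\Gamma^*)|\le\mu\exp(\operatorname{cost}\Gamma')\sum_{s}\binom Ts\frac{A_h^s}{s!}\le\mu\exp(\operatorname{cost}\Gamma')\exp\big(2\sqrt{TA_h}\big).$$
The left side equals $\mu\exp(\operatorname{cost}\Gamma'+\lambda_hT)$. Hence $T\le4A_h/\lambda_h^2=L/4^h$. Summing over the heights gives $|\Gamma^*|\le\sum_h2^hL/4^h\le2L$, which proves (i).

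For (ii), note that $mA_r\le\eta/4$, and that $\mu\exp(\operatorname{cost}\Gamma)\le|Q(\Gamma^*)|$ for both choices of $\Gamma$. By (3.2) and Lemma 3.5 again,
$$|Q(\Gamma+V)-Q(\Gamma)|\le|Q(\Gamma^*)|\sum_{s\ge1}\binom msA_r^s\le|Q(\Gamma^*)|\big(\exp(\eta/4)-1\big)\le\frac\eta2|Q(\Gamma^*)|.\qquad\square$$

## 4. Dual witnesses for sum problems

Throughout, $c_1=c_0/4$. We apply Theorem 3.6 first with one planted solution and then with many.

**4.1. One solution.** Let $\Pi$ be the following distribution on $G^N$: choose a uniformly random $k$-set $I\subseteq[N]$, and then choose $x$ uniformly subject to $\sum_{i\in I}x_i=0$.

**THEOREM 4.1.** *Let $N\ge k$ and $\tau\in(0,1]$. If $p\colon G^N\to[-1,1]$ has degree at most $c_1N(\tau/N)^{\kappa/2}$, then $|\mathbf E\,p-\mathbf E_\Pi\,p|\le\tau/8$.*

PROOF. Symmetrizing $p$ changes neither expectation, so assume that $p$ is symmetric. Give it one dummy target. Apply Theorem 3.6 with $m=1$, $L=N/4$, and $\theta=(\tau/N)^{\kappa/2}$, so that $\eta=\tau/4$.

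Since $|\Gamma^*|\le N$, (3.1) gives $|Q(\Gamma^*)|\le1$. For $V=\{(r,0,0)\}$ we have $Q(V)=\mathbf E_\Pi\,p$ and $Q(\varnothing)=\mathbf E\,p$. The claim is now part (ii) of Theorem 3.6. □

PROOF (of Theorem 1.4). A uniform list satisfies $\mathrm{SUM}_k$ with probability at most $N^k/|G|\le1/4$. If $\|p-\mathrm{SUM}_k\|_\infty\le1/3$, then $\mathbf E\,p\ge1/6$ and $\mathbf E_\Pi\,p\le-2/3$. So $\frac34p$ is bounded by $1$, and its two expectations differ by at least $5/8$. Apply Theorem 4.1 with $\tau=1$. For the last assertion, $k\ge(\log N)^{2.41}$ implies $1/\kappa=k^{\log(4/3)}\ge\log N$. □

**COROLLARY 4.2.** *Let $N\ge k$, $|G|\ge N^{2k}$, and $d=c_1N^{1-\kappa}$. There is a $d$-orthogonal $\psi\colon G^N\to\mathbb R$ with*
$$\mathbf E|\psi|\le2+\frac1N,\qquad\mathbf E[\psi\cdot\mathrm{SUM}_k]\ge2-\frac3N.$$

PROOF. Consider the functional $p\mapsto\mathbf E\,p-\mathbf E_\Pi\,p$ on functions of degree at most $d$, with the supremum norm. By Theorem 4.1 with $\tau=1/N$, its norm is at most $1/N$. By the Hahn-Banach theorem, it equals $p\mapsto\mathbf E[\nu p]$ for some $\nu$ with $\mathbf E|\nu|\le1/N$.

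Let $\pi$ be the density of $\Pi$ with respect to the uniform distribution, and put $\psi=1-\pi-\nu$. Then $\psi$ is $d$-orthogonal. The two bounds follow from $\mathbf E\,\mathrm{SUM}_k\ge1-2/N$ and $\mathbf E_\Pi\,\mathrm{SUM}_k=-1$. □

**4.2. Many solutions.** Let $\mathrm{ALL}_k\colon G^N\times G^m\to\{-1,1\}$ be true when every target $y_j$ is the sum of some $k$ entries of $x$ at distinct positions. For this function we obtain a witness that has the correct sign everywhere and is nowhere small.

**THEOREM 4.3.** *Let $m\ge8$, $N=(k+1)m$, and $G=\mathbb F_2^b$ with $|G|\ge N^{2k}$. Let $d=c_1m^{1-\kappa}$. There is a $d$-orthogonal $\psi\colon G^{N+m}\to\mathbb R$ with*
$$\psi\cdot\mathrm{ALL}_k\ge1\ \text{ everywhere},\qquad\mathbf E|\psi|\le6.$$

PROOF. Write $F=\mathrm{ALL}_k$. We first prove that for every $p$ of degree at most $d$ and every $\sigma\ge0$,
$$Fp\ge-\sigma\ \text{ everywhere}\quad\Longrightarrow\quad\mathbf E[Fp]\le5\sigma.\tag{4.4}$$
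Since $F$ is symmetric in $x$, we may assume that $p$ is symmetric in $x$ as well.

*Step 1: short configurations.* Let $|\Gamma|\le m/2$. At least $m/2$ of the targets own no item of $\Gamma$. Under $D_\Gamma$, these targets are uniform and independent of $x$ and of each other. Given $x$, each of them is a sum of $k$ entries with probability at most $N^k/|G|\le|G|^{-1/2}$. Hence
$$\mathbf P_{D_\Gamma}[F=-1]\le|G|^{-m/4}.$$

The distribution $D_\Gamma$ is uniform on an affine subspace of $G^{N+m}$. The function $p$ is a combination of at most $\big(1+(N+m)(|G|-1)\big)^d\le|G|^{2d}$ characters. Its restriction to the subspace therefore has at most $|G|^{2d}$ nonzero Fourier coefficients, each at most $\mathbf E_{D_\Gamma}|p|$ in absolute value. So $|p|\le|G|^{2d}\,\mathbf E_{D_\Gamma}|p|$ on the subspace. Since $d\le m/16$, $m\ge8$, and $|G|\ge10$,
$$\mathbf E_{D_\Gamma}\big[|p|\,\mathbf 1_{F=-1}\big]\le|G|^{2d-m/4}\,\mathbf E_{D_\Gamma}|p|\le\tfrac1{10}\,\mathbf E_{D_\Gamma}|p|.$$

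Where $F=1$ we have $p\ge-\sigma$. So at every point, $p\ge|p|-2\sigma-2|p|\mathbf 1_{F=-1}$. Taking expectations,
$$Q(\Gamma)\ge\tfrac45\,\mathbf E_{D_\Gamma}|p|-2\sigma\qquad(|\Gamma|\le m/2).\tag{4.5}$$

*Step 2: planting all solutions.* Apply Theorem 3.6 with $L=m/4$ and $\theta=m^{-\kappa}$, so that $c_0\theta L=d$ and $\eta=1/4$. We obtain $\Gamma^*$ of length at most $m/2$. By (4.5), $Q(\Gamma^*)\ge-2\sigma$.

Let $V=\{(r,0,j):j\in[m]\}$. The configuration $\Gamma^*+V$ has length at most $m/2+km\le N$, and $F=-1$ on the whole support of $D_{\Gamma^*+V}$. Hence $Q(\Gamma^*+V)\le\sigma$. If $Q(\Gamma^*)>0$, Theorem 3.6(ii) gives $Q(\Gamma^*)\le2Q(\Gamma^*+V)\le2\sigma$.

In either case $|Q(\Gamma^*)|\le2\sigma$. Theorem 3.6(i), together with (4.5) for $\Gamma=\varnothing$, now gives
$$\tfrac45\,\mathbf E[Fp]-2\sigma\le Q(\varnothing)\le2\sigma.$$
This proves (4.4).

*Step 3: duality.* On the space of functions of degree at most $d$, consider the functionals $p\mapsto\mathbf E[\nu Fp]$ with $\nu\ge0$ and $\mathbf E\,\nu\le5$. They form a compact convex set. At a given $p$, their least value is $-5\sigma$, where $\sigma=\max\{0,-\min Fp\}$.

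By (4.4), $-\mathbf E[Fp]\ge-5\sigma$ for every $p$. So no $p$ separates the functional $p\mapsto-\mathbf E[Fp]$ from this set, and the functional belongs to the set. For the corresponding $\nu$, the function $\psi=(1+\nu)F$ has the required properties. □

## 5. Lower bounds for specific concept classes

We now deduce Theorems 1.1–1.3, which reappear as Theorems 5.1, 5.3, and 5.4. In this section $G=\mathbb F_2^b$ and $n$ is sufficiently large.

**5.1. Depth three, polynomial size.** The spectral calculation below is that of the pattern matrix method (Sherstov 2011), carried out over the alphabet $G$.

**THEOREM 5.1.** *For every constant $\delta\in(0,1)$ there is $w=O(\delta^{-6})$ such that $\operatorname{dc}(\mathcal T_{n,w})\ge2^{\Omega(n^{1-\delta})}$, and some function in $\mathcal T_{n,w}$ has threshold degree $\Omega(n^{1-\delta})$.*

PROOF. Let $r$ be the least integer with $\kappa\le\delta/2$. Put $\ell=\lceil2k/\kappa\rceil$ and
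$$w=(k+1)\ell\le6\,(16/3)^r=O(\delta^{-6}).$$
For an integer $m\ge8$, put $N=(k+1)m$, $T=N+m$, and $b=\ell b_0$, where $b_0=\lceil\kappa\log N\rceil$. Then $|G|\ge N^{2k}$. Let $F=\mathrm{ALL}_k$, and take $\psi$ and $d$ from Theorem 4.3.

For $z\in(G^2)^T$ and $v\in\{1,2\}^T$, write $z|_v=(z_{1,v_1},\dots,z_{T,v_T})$. Consider the matrices
$$M=[F(z|_v+u)]_{(v,u),\,z},\qquad W=[\psi(z|_v+u)]_{(v,u),\,z},$$
where $u$ ranges over $G^T$. Let $S$ be the number of entries of either matrix. Then $\operatorname{sgn}W=M$, and every entry of $W$ has absolute value at least $1$.

We have $W=\sum_a\hat\psi(a)W_a$, where $W_a=[\chi_a(u)\chi_a(z|_v)]$. For distinct $a$, the column spaces of the $W_a$ are orthogonal, as one sees by summing over $u$. The row spaces are orthogonal too, because the character $z\mapsto\chi_a(z|_v)$ determines $a$.

Up to sign, the rows of $W_a$ are $2^{|a|}$ distinct characters, each occurring equally often. Hence $\|W_a\|=2^{-|a|/2}\sqrt S$. Now $|\hat\psi(a)|\le6$ for all $a$, and $\hat\psi(a)=0$ for $|a|\le d$. It follows that $\|W\|\le6\cdot2^{-d/2}\sqrt S$, and Theorem 2.2 gives
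$$\operatorname{dc}(M)\ge2^{d/2}/6.$$

It remains to realize the rows of $M$ by circuits. Split each of the $2T$ group elements in $z$ into $\ell$ digits of $b_0$ bits. Represent each digit by $2^{b_0}$ indicator variables. This uses $2T\ell2^{b_0}=O(m^{1+\kappa})$ variables. Choose $m$ as large as possible so that this is at most $n$, and set any unused variables to zero.

Fix $(v,u)$. Whether a given $k$-set sums to a given target depends on $k+1$ elements of $z$. On valid encodings, this event is therefore a DNF formula of width $(k+1)\ell=w$. Take the disjunction over $k$-sets and then the conjunction over the $m\le n$ targets. This shows that $M$ is a submatrix of the matrix of $\mathcal T_{n,w}$, up to repeated rows. Finally,
$$d=\Omega\big(n^{(1-\kappa)/(1+\kappa)}\big)\ge\Omega(n^{1-2\kappa})\ge\Omega(n^{1-\delta}).$$

For the threshold degree, take the circuit for $u=0$ and any $v$, and fix the unselected elements of $z$. A polynomial of degree $D$ that sign-represents this circuit yields a function $p$ on $G^T$, of degree at most $D$, with $Fp>0$. Then $\mathbf E[\psi p]>0$, so $D>d$. □

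**5.2. An encoding with little loss.** To obtain the leading constants in Theorems 1.2 and 1.3, we need a more efficient passage from group elements to bits.

**LEMMA 5.2.** *Let $\beta,\gamma\in(0,1)$, let $t=\lceil2/(\beta\gamma)\rceil$, and let $n\ge2tbT$. There is a map $X\colon\{0,1\}^n\to G^T$ such that:*

*(i) each coordinate of $X$ depends on at most $2t^2b$ bits;*

*(ii) $X(z)$ is uniform when $z$ is uniform;*

*(iii) for every $\beta T$-orthogonal $\psi$, all Fourier coefficients of $\psi\circ X$ are at most $2^{-(1-2\gamma)tbT}\,\mathbf E|\psi|$ in absolute value.*

PROOF. We first choose permutations $\pi_1,\dots,\pi_t$ of $[T]$ such that
$$|I|>\beta T\quad\Longrightarrow\quad\Big|\bigcup_j\pi_j(I)\Big|\ge(1-\gamma)T.$$
Fix sets with $|I|>\beta T$ and $|J|>\gamma T$. For independent random permutations, all $\pi_j(I)$ avoid $J$ with probability at most $\exp(-\beta\gamma Tt)\le\exp(-2T)$. There are at most $4^T$ pairs $(I,J)$, so suitable permutations exist.

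Let $K$ be the field with $2^{tb}$ elements, and identify its additive group with $G^t$. Read the first $2tbT$ bits of $z$ as pairs $(u_1,v_1),\dots,(u_T,v_T)\in K^2$. Put $\bar u=u$ for $u\ne0$, and $\bar0=1$. Define
$$X_i(z)=\sum_{j=1}^t\big(\bar u_{\pi_j(i)}\,v_{\pi_j(i)}\big)_j,$$
where the outer subscript selects the $j$th component in $G^t$. Property (i) is immediate. The products $\bar u_lv_l$ are independent and uniform, and each of their components is used exactly once. This gives (ii).

For (iii), let $\chi$ be a character of $\{0,1\}^n$, and let $|a|>\beta T$. The expectation $\mathbf E[\chi_a(X(z))\chi(z)]$ is a product. The unused bits contribute a factor $0$ or $1$, and the $l$th pair contributes a factor
$$\mathbf E_{u,v}\big[\xi_l(\bar uv)\,\chi'(u)\,\chi''(v)\big],$$
where $\xi_l,\chi',\chi''$ are additive characters of $K$.

The character $\xi_l$ is nontrivial whenever $l=\pi_j(i)$ for some $j$ and some $i$ with $a_i\ne0$. This happens for at least $(1-\gamma)T$ values of $l$. For such an $l$, the characters $v\mapsto\xi_l(\bar uv)$ are distinct for distinct $\bar u$. So the average over $v$ vanishes for all but at most two values of $u$, and the factor is at most $2/|K|$ in absolute value.

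Expanding $\psi$ in at most $2^{bT}$ characters, we obtain
$$\big|\mathbf E[\psi(X(z))\chi(z)]\big|\le2^{bT}\cdot2^{T}\cdot2^{-(1-\gamma)tbT}\;\mathbf E|\psi|.$$
Since $b+1\le\gamma tb$, this proves (iii). □

For the rest of the section, let $r$ be the least integer with $1/\kappa\ge\log n$, and put
$$b=2k\lceil\log n\rceil,\qquad\gamma=1/\log n.$$
Then $k=O(\log^{2.41}n)$. For every $N$ with $1\le N\le n$, we have $N^{-\kappa}\ge1/2$ and $|G|\ge N^{2k}$.

**5.3. Depth three, quasipolynomial size.**

**THEOREM 5.3.** *For $w=\lfloor\log^{13}n\rfloor$, there is an $f\in\mathcal T_{n,w}$ such that $M=[f(z\oplus z')]_{z,z'}$ has $\operatorname{dc}(M)\ge2^{n/2-O(n/\log n)}$. The same bound holds for $\operatorname{dc}(\mathcal T_{n,w})$, and $f$ has threshold degree $\Omega(n)$.*

PROOF. Let $\beta=c_1/(2k+4)$, so that $t=O(k\log n)$ in Lemma 5.2. Put
$$m=\Big\lfloor\frac{n}{2tb(k+2)}\Big\rfloor,\qquad T=(k+2)m.$$
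Then $n-\log^{O(1)}n\le2tbT\le n$. Theorem 4.3 gives a witness $\psi$ for $\mathrm{ALL}_k$. It is $\beta T$-orthogonal, because $c_1m^{1-\kappa}\ge c_1m/2=\beta T$.

Let $f=\mathrm{ALL}_k\circ X$. By Lemma 5.2(i), $f$ is a conjunction of $m$ DNF formulas of width
$$(k+1)\cdot2t^2b=O(k^4\log^3n)\le w.$$
The matrix $W=[\psi(X(z\oplus z'))]$ has sign pattern $M$ and entries of absolute value at least $1$. By Lemma 5.2(iii), $\|W\|\le2^n\cdot2^{-n/2+O(n/\log n)}$. Theorem 2.2 gives the bound on $\operatorname{dc}(M)$.

Each row of $M$ arises from $f$ by negating variables. So it lies in $\mathcal T_{n,w}$ and has the same threshold degree $D$ as $f$. Thus $\operatorname{dc}(M)\le\operatorname{dc}(\mathcal T_{n,w})$. Also $\operatorname{dc}(M)\le\sum_{i\le D}\binom ni$, which forces $D=\Omega(n)$. □

**5.4. DNF formulas.**

**THEOREM 5.4.** *For $w=\lfloor\log^{8}n\rfloor$, there is an $f\in\mathcal D_{n,w}$ such that $M=[f(z\oplus z')]_{z,z'}$ satisfies*
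$$\|M\|_{\Sigma,\epsilon}\ge2^{3n/2-O(n/\log n)}\qquad(0\le\epsilon\le1-n^{-1/2}).$$
*For these $\epsilon$, we have $\operatorname{rank}_\epsilon(\mathcal D_{n,w})\ge2^{n-O(n/\log n)}$ and $\deg_\epsilon(f)\ge n/2-O(n/\sqrt{\log n})$.*

PROOF. Let $\beta=c_1/2$, so that $t=O(\log n)$, and put $N=T=\lfloor n/(2tb)\rfloor$. Corollary 4.2 gives a $\beta T$-orthogonal witness $\psi$ for $\mathrm{SUM}_k$. The function $f=\mathrm{SUM}_k\circ X$ is a DNF formula of width $k\cdot2t^2b=O(k^2\log^3n)\le w$.

Let $W=[\psi(X(z\oplus z'))]$, and let $A$ be entrywise within $\epsilon$ of $M$. By Lemma 5.2(ii),
$$\langle A,W\rangle\ge4^n\big(\mathbf E[\psi\cdot\mathrm{SUM}_k]-\epsilon\,\mathbf E|\psi|\big)\ge4^n\Big(2(1-\epsilon)-\frac4N\Big)\ge\frac{4^n}{\sqrt n}.$$
By Lemma 5.2(iii), $\|W\|\le2^{n/2+O(n/\log n)}$. The trace norm bound follows from $\|A\|_\Sigma\ge\langle A,W\rangle/\|W\|$.

Lemma 2.3 now gives $\operatorname{rank}_\epsilon(M)\ge2^{n-O(n/\log n)}$, and every row of $M$ lies in $\mathcal D_{n,w}$. Finally, if $D=\deg_\epsilon(f)\le n/2$, then
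$$\operatorname{rank}_\epsilon(M)\le\sum_{i\le D}\binom ni\le2^n\exp\big(-2(n/2-D)^2/n\big).$$
Comparing the two bounds gives the claim about $D$. □

**5.5. Communication complexity.**

**COROLLARY 5.5.** *There are total functions on $\{0,1\}^n\times\{0,1\}^n$ with the following complexities.*

*(i) One has nondeterministic complexity $\log^{O(1)}n$. At error $1/3$, its randomized complexity is at least $n-o(n)$, and its quantum complexity with shared entanglement is at least $n/2-o(n)$.*

*(ii) Another lies in $\Pi_2^{cc}$ and has unbounded-error complexity at least $n/2-o(n)$.*

PROOF. (i) Take $M$ from Theorem 5.4. A nondeterministic protocol guesses a term of $f$ and exchanges the bits that it reads.

Linial & Shraibman (2009) bound the randomized and quantum complexities from below by $2\log\gamma_2^3(M)-O(1)$ and $\log\gamma_2^3(M)-O(1)$, respectively. Here $\gamma_2^3(M)$ is the least factorization norm $\gamma_2(B)$ over matrices with $1\le B_{ij}M_{ij}\le3$. For such a matrix, $B/2$ is entrywise within $1/2$ of $M$, and $\gamma_2(B)\ge2^{-n}\|B\|_\Sigma$. Hence $\gamma_2^3(M)\ge2^{n/2-o(n)}$.

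(ii) Take $M$ from Theorem 5.3. It is a conjunction of at most $n$ functions of polylogarithmic nondeterministic complexity. Its unbounded-error complexity is $\log\operatorname{dc}(M)\pm O(1)$ (Paturi & Simon 1986). □

Both lower bounds in (i) are optimal up to the $o(n)$ term, the quantum one because of superdense coding.

## 6. Related work

**Threshold degree and dimension complexity.** Minsky & Papert (1969) proved an $\Omega(n^{1/3})$ bound on the threshold degree of a DNF formula. Razborov & Sherstov (2010) extended it to arbitrary features. Their route, from a smooth dual witness through a pattern matrix to Forster's bound, is the one we follow in Section 5.1.

The bounds for $\mathrm{AC}^0$ were then improved in a series of papers, including Bun & Thaler (2016, 2021) and Sherstov (2018). Sherstov & Wu (2019) reached the exponent $n^{1-\delta}$ for both measures, with depth that grows as $\delta$ decreases. What Theorem 1.1 adds is that depth three suffices for every $\delta$.

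**Approximate degree of DNF formulas.** Bun & Thaler (2017) proved $\Omega(n^{1-\delta})$ bounds for $\mathrm{AC}^0$ and for DNF formulas of polylogarithmic width. The closest earlier work is Sherstov (2022), which achieves $\Omega(n^{1-\delta})$ with constant width. That paper also treats depth-three circuits with error exponentially close to trivial. Such a bound does not cover sign-representation, where the margin may be arbitrarily small.

In the other direction, DNF formulas of constant width $w$ have approximate degree $O(n^{w/(w+1)})$ (Ambainis 2007; Sherstov 2020). Reducing the error and summing the approximants gives $\operatorname{dc}(\mathcal T_{n,w})\le2^{\tilde O(n^{w/(w+1)})}$. So Theorem 1.1 requires $w\ge1/\delta-1$.

**Sources of the method.** The idea of amplifying a degree bound repeatedly, using lists in which a few values occur many times, is due to Bun & Thaler (2017). Lemma 2.5 plays the role of the exponentially decaying dual polynomial for OR in Bun *et al.* (2018). The recursive halving of a planted sum is additive secret sharing, arranged as in Wagner's (2002) tree. Lemma 5.2 combines distance amplification by expanders (Alon *et al.* 1992) with the standard character estimate for field multiplication. To our knowledge, the difference estimates and the extremal argument of Section 3 are new.

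**Learning algorithms.** Our lower bounds apply to features fixed independently of the distribution. Algorithms that adapt to the distribution can beat the approximate rank (Diakonikolas *et al.* 2025) and the dimension complexity (Patel 2026). For depth-three circuits of size $n^a$, Chen *et al.* (2026) give a learning algorithm with running time $2^{(1-c_a)n}$, where $c_a>0$.

## 7. Conclusions and open problems

The linear approach to distribution-free learning loses almost all of its power between depths two and three. For polynomial-size circuits, $2^{\tilde O(n^{1/3})}$ features suffice in depth two. In depth three, no bound of the form $2^{n^c}$ with a fixed $c<1$ covers all polynomial sizes. For pointwise approximation, DNF formulas of polylogarithmic width already need $2^{n-o(n)}$ features.

Three problems remain open. The first is whether polynomial-size circuits of constant depth can have approximate rank $2^{\Omega(n)}$. Our argument needs $k$ to grow with $n$ for this, which makes the size quasipolynomial. The second is the exact approximate degree of $k$-sum. For $k$ a power of two, its exponent lies between $1-\frac12k^{-\log(4/3)}$ and $1-1/(k+1)$. The third is the statistical query dimension of DNF formulas and $\mathrm{AC}^0$. That quantity concerns a single input distribution shared by all concepts, whereas our hard distributions vary with the concept.

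## A. Coefficients of slowly growing polynomials

**LEMMA 2.5** (Restated). *There is an absolute constant $C_0\ge1$ with the following property. If $\alpha,\beta>0$ and the polynomial $q(t)=\sum_sq_st^s$ satisfies $\ln|q(t)|\le\min\{\alpha t,\beta t^{1/3}\}$ for all $t\ge0$, then $|q_s|\le(C_0\alpha^{1/2}\beta^{3/2}/s^2)^s$ for all $s\ge1$.*

PROOF. Assume that $q$ is not identically zero. Let $t_0=(\beta/\alpha)^{3/2}$ and $\Lambda=\alpha t_0=\beta t_0^{1/3}$. The polynomial $g(\zeta)=q(t_0\zeta^2)$ satisfies
$$\ln|g(x)|\le\Lambda\min\{x^2,|x|^{2/3}\}\qquad(x\in\mathbb R).$$

On the closed upper half-plane we have $\operatorname{Re}(1-i\zeta)\ge1$. Using the principal branch, define the harmonic function
$$H(\zeta)=\operatorname{Re}\,(1-i\zeta)^{2/3}-1.$$
We need three estimates for $H$.

First, $H$ is even on the real line and $H(0)=0$. For $x>0$,
$$H'(x)=\tfrac23(1+x^2)^{-1/6}\sin\big(\tfrac13\arctan x\big)\ge2c\min\{x,x^{-1/3}\},$$
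where $c>0$ is an absolute constant. Integration gives $H(x)\ge c\min\{x^2,|x|^{2/3}\}$ for all real $x$.

Second, $(1-i\zeta)^{2/3}$ has argument at most $\pi/3$ in absolute value. Hence $H(\zeta)\ge\frac12|1-i\zeta|^{2/3}-1$.

Third, the derivative of $(1-i\zeta)^{2/3}$ has modulus at most $1$ on the half-plane. Hence $H(\zeta)\le|\zeta|$.

The function $\ln|g|-(\Lambda/c)H$ is subharmonic in the upper half-plane. By the first estimate it is nonpositive on the real line. By the second it tends to $-\infty$ at infinity, because $g$ is a polynomial. So it is nonpositive throughout, by the maximum principle.

Every complex $z$ equals $t_0\zeta^2$ for some $\zeta$ in the closed upper half-plane. The third estimate therefore gives
$$\ln|q(z)|\le R\,|z|^{1/2},\qquad R=\frac{\Lambda}{c\sqrt{t_0}}=\frac{\alpha^{1/4}\beta^{3/4}}{c}.$$
Cauchy's estimate on the circle $|z|=(2s/R)^2$ now yields
$$|q_s|\le\exp(2s)\Big(\frac{R}{2s}\Big)^{2s}\le\Big(\frac{2R^2}{s^2}\Big)^s.$$
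The lemma follows with $C_0=\max\{1,2/c^2\}$. □
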